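\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title{A Short Proof of Denker's Substitution Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of Denker's theorem that every strictly stationary process in $\mathbb R^d$ is the image, under its marginal quantile functions, of a strictly stationary process which has uniform one-dimensional marginals and inherits ergodicity, weak mixing, mixing and the rates $\alpha(n)$, $\beta(n)$, $\varphi(n)$. The construction is the familiar distributional transform. All six dependence properties are read off from a single application of Fubini's theorem.
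\end{abstract}

\section{Introduction}

Let $X=(X_n)_{n\in\mathbb Z}$ be a strictly stationary process in $\mathbb R^d$, and let $F_1,\dots,F_d$ be the distribution functions of the components of $X_1$. In the study of empirical processes one would like to write $X_n^{(k)}=F_k^{-1}(U_n^{(k)})$, where each $U_n^{(k)}$ is uniformly distributed and $U=(U_n)$ is a stationary process which is no more dependent than $X$. For continuous $F_k$ one takes $U_n^{(k)}=F_k(X_n^{(k)})$. Denker \cite{D} proved that such a process exists for arbitrary $F_k$. Bradley \cite[Section 2]{B12} records a version for random fields and traces the idea to independent manuscripts of Andrews and of Denker from about 1982.

Denker builds the conditional law of $U$ given $X$ and then takes up the dependence properties one at a time. For the exact rates he decomposes cylinder sets along the jumps of the $F_k$, and for $\beta(n)$ he adds a martingale argument. A shorter route can be assembled from the literature. One obtains $U$ from $X$ and an independent i.i.d.\ sequence $V$ by the distributional transform (R\"uschendorf \cite[Proposition 2.1]{R}, see also \cite{O}). One then quotes three inequalities for independent pairs of $\sigma$-fields \cite[Section 5]{B05}, and the theorems that a product with a Bernoulli shift preserves ergodicity, weak mixing and mixing (cf.\ \cite[\S 1.7]{W}, and \cite{A} for noisy channels). On this route the work lies in the quoted results.

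This note keeps the distributional transform and needs none of those results. The idea is to fix $V$ rather than $X$. When $V=v$ is fixed, an event $A$ for $U$ becomes an \emph{event} $A_v$ for $X$ which involves the same times. If $A$ and $B$ involve disjoint sets of times, their covariance is the average of the covariances of $A_v$ and $B_w$. Each of the six properties is a statement about covariances of events, and each survives the averaging. Conditioning on an independent variable is of course a standard device, and the identity is a case of the law of total covariance. Our contribution is only the observation that it gives the whole theorem, with exact rates, straight from the definitions.

As in \cite{D}, the theorem removes the continuity assumption from the almost sure approximation of the empirical process in \cite{BP,PP}, under the mixing rate assumed in \cite{PP}.

\section{The theorem and an application}

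Let $T$ be the left shift on $\Omega=(\mathbb R^d)^{\mathbb Z}$. For $I\subset\mathbb Z$ let $\mathcal B_I$ be the $\sigma$-field generated by the coordinates in $I$, and put $\mathcal P=\mathcal B_{\{t\le0\}}$ and $\mathcal F_n=\mathcal B_{\{t\ge n\}}$. A \emph{cylinder} is a set in some $\mathcal B_I$ with $I$ finite. For a $T$-invariant probability $m$ write
$$c_m(A,B)=m(A\cap B)-m(A)m(B).$$

Recall that $m$ is ergodic, weakly mixing or mixing if, for all Borel sets $A,B$, the sequence $c_n=c_m(A,T^{-n}B)$ satisfies $\|c\|_N\to0$ as $N\to\infty$, where respectively
\begin{equation}\label{norms}
\|c\|_N=\Big|\frac1N\sum_{n=1}^Nc_n\Big|,\qquad
\|c\|_N=\frac1N\sum_{n=1}^N|c_n|,\qquad
\|c\|_N=|c_N|
\end{equation}
(cf.\ \cite[\S 1.7]{W}). It suffices to check this for cylinders: they are dense, and replacing $A,B$ by $A',B'$ changes each $c_n$ by at most $2m(A\triangle A')+2m(B\triangle B')$.

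For $n\ge1$ the rates of strong mixing, uniform mixing and absolute regularity are as follows, with $A$ ranging over $\mathcal P$ and $B$ over $\mathcal F_n$:
\begin{description}
\item[(a)] $\alpha_m(n)=\sup|c_m(A,B)|$;
\item[(b)] $\varphi_m(n)=\sup\{|c_m(A,B)|/m(A):\ m(A)>0\}$;
\item[(c)] $\beta_m(n)=\int b_m\,dm$, where $b_m=\esssup_B|m(B|\mathcal P)-m(B)|$.
\end{description}
Here $b_m$, whose dependence on $n$ we suppress, is the least $\mathcal P$-measurable function (mod $m$) that dominates each $|m(B|\mathcal P)-m(B)|$ a.e. Since $c_m(A,B)=\int_A(m(B|\mathcal P)-m(B))\,dm$, this says that for $\mathcal P$-measurable $g\ge0$
\begin{equation}\label{b}
b_m\le g\ \text{ a.e.}\iff
|c_m(A,B)|\le\int_Ag\,dm\ \text{ for all }A\in\mathcal P,\ B\in\mathcal F_n .
\end{equation}

The quantile function $G^{-1}(t)=\inf\{s:G(s)\ge t\}$ of a distribution function $G$ satisfies
\begin{equation}\label{q}
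G^{-1}(t)\le s\iff t\le G(s)\qquad(0<t<1,\ s\in\mathbb R).
\end{equation}
We set $G^{-1}=0$ outside $]0,1[$, and define $\pi:\Omega\to\Omega$ by $(\pi u)_n^{(k)}=F_k^{-1}(u_n^{(k)})$.

\begin{theorem}[Denker {\cite[Theorem 2.1]{D}}]\label{main}
Let $X$ be a strictly stationary process in $\mathbb R^d$ with law $\nu$. There is a strictly stationary process $U$ in $]0,1[^d$, with law $\mu$, such that
\begin{enumerate}
\item[(i)] every $U_n^{(k)}$ is uniformly distributed, and $\pi$ carries $\mu$ to $\nu$;
\item[(ii)] if $\nu$ is ergodic, weakly mixing or mixing, then so is $\mu$;
\item[(iii)] $\alpha_\mu(n)=\alpha_\nu(n)$, $\varphi_\mu(n)=\varphi_\nu(n)$ and $\beta_\mu(n)=\beta_\nu(n)$ for all $n\ge1$.
\end{enumerate}
\end{theorem}

We first recall Denker's application. Order $\mathbb R^d$ componentwise, and put $g_n(s)=\mathbf 1_{\{X_n\le s\}}-P(X_n\le s)$, $R(s,t)=\sum_{1\le n\le t}g_n(s)$ and $\Gamma(s,s')=\sum_{n\in\mathbb Z}Eg_0(s)g_n(s')$. Assume that
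\begin{equation}\label{rate}
\alpha_\nu(n)=O(n^{-4-d(1+\epsilon)})\quad\text{for some }0<\epsilon\le\tfrac14 .
\end{equation}
Philipp and Pinzur \cite{PP}, extending work of Berkes and Philipp \cite{BP}, proved the following when $X_1$ has a continuous distribution function. On a suitable probability space one can realize $R$ together with a centered Gaussian process $K$ of covariance $\min(t,t')\Gamma(s,s')$ so that, for some $\delta>0$,
\begin{equation}\label{asip}
\sup_{0\le t\le\tau}\ \sup_{s\in\mathbb R^d}|R(s,t)-K(s,t)|=O\big(\sqrt\tau(\log\tau)^{-\delta}\big)\quad\text{a.s. as }\tau\to\infty .
\end{equation}

\begin{corollary}[\cite{D}]
The approximation \eqref{asip} holds for every strictly stationary process in $\mathbb R^d$ which satisfies \eqref{rate}.
\end{corollary}

Indeed, the result of \cite{PP} applies to $U$, and we may take $X=\pi U$. By \eqref{q}, $X_n\le s$ if and only if $U_n\le\theta(s):=(F_1(s_1),\dots,F_d(s_d))$. So it is enough to substitute $\theta(s)$ for $s$ in the approximation for $U$.

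\section{The proof of the theorem}

Let $V=(V_n)_{n\in\mathbb Z}$ be i.i.d., uniform on $]0,1[$ and independent of $X$. Define $U$ by the distributional transform
\begin{equation}\label{U}
U_n^{(k)}=(1-V_n)\,F_k(X_n^{(k)}-)+V_n\,F_k(X_n^{(k)}).
\end{equation}
Thus $U=H(X,V)$ for a Borel map $H$ with $H(Tx,Tv)=TH(x,v)$, where $T$ also denotes the shift of $v$. In particular $U$ is strictly stationary. The first lemma is \cite[Proposition 2.1]{R}; we include a proof.

\begin{lemma}\label{L1}
Each $U_n^{(k)}$ is uniform on $]0,1[$, and $\pi U=X$ a.s.
\end{lemma}

\begin{proof}
Write $Y,Z,G$ for $X_n^{(k)},U_n^{(k)},F_k$. For $0<t<1$ put $q=G^{-1}(t)$ and $p=P(Y=q)$, so that $0\le t-G(q-)\le p$. If $Y<q$ then $Z\le G(Y)<t$, and if $Y>q$ then $Z\ge G(q)\ge t$. Hence, whether or not $p=0$,
$$P(Z<t)=G(q-)+p\,P\big(pV_n<t-G(q-)\big)=t .$$
By \eqref{q}, $G^{-1}(Z)$ therefore has distribution function $G$, and $Z\le G(Y)$ gives $G^{-1}(Z)\le Y$ a.s. So $P(G^{-1}(Z)\le s<Y)=G(s)-G(s)=0$ for all rational $s$, and $G^{-1}(Z)=Y$ a.s.
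\end{proof}

For a Borel set $A\subset\Omega$ put
$$A_v=\{x\in\Omega:\ H(x,v)\in A\}.$$
The $n$-th coordinate of $H(x,v)$ involves only $x_n$ and $v_n$. So if $A\in\mathcal B_I$, then $A_v\in\mathcal B_I$, and $A_v$ depends on $v$ only through $(v_n)_{n\in I}$. We write $dv$ and $dw$ for integration with respect to the law of $V$.

\begin{lemma}\label{L2}
If $A\in\mathcal B_I$ and $B\in\mathcal B_J$ with $I\cap J=\emptyset$, then
\begin{equation}\label{key}
c_\mu(A,B)=\iint c_\nu(A_v,B_w)\,dv\,dw .
\end{equation}
\end{lemma}

\begin{proof}
By Fubini's theorem, and because $(V_n)_{n\in I}$ and $(V_n)_{n\in J}$ are independent,
$$\mu(A\cap B)=\int\nu(A_v\cap B_v)\,dv=\iint\nu(A_v\cap B_w)\,dv\,dw .$$
Subtract the product of $\mu(A)=\int\nu(A_v)\,dv$ and $\mu(B)=\int\nu(B_w)\,dw$.
\end{proof}

\begin{lemma}\label{L3}
Each of ergodicity, weak mixing and mixing passes from $\nu$ to $\mu$.
\end{lemma}

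\begin{proof}
Let $A,B$ be cylinders. For all large $n$, \eqref{key} applies to $A$ and $T^{-n}B$. Since $(T^{-n}B)_w=T^{-n}(B_{T^nw})$ and $dw$ is shift invariant, it reads
$$c_\mu(A,T^{-n}B)=\iint c_\nu\big(A_v,T^{-n}(B_w)\big)\,dv\,dw .$$
Let $\|\cdot\|_N$ be the relevant seminorm in \eqref{norms}, taken in the variable $n$. The finitely many exceptional $n$ contribute $o(1)$, so
$$\|c_\mu(A,T^{-n}B)\|_N\le\iint\big\|c_\nu\big(A_v,T^{-n}(B_w)\big)\big\|_N\,dv\,dw+o(1).$$
The integrand is at most $1$, and by hypothesis it tends to $0$ for all $v,w$. Bounded convergence finishes the proof.
\end{proof}

\begin{lemma}\label{L4}
The measures $\mu$ and $\nu$ have the same rates $\alpha(n)$, $\varphi(n)$ and $\beta(n)$.
\end{lemma}

\begin{proof}
Let $A\in\mathcal P$ and $B\in\mathcal F_n$. Then $A_v\in\mathcal P$ and $B_w\in\mathcal F_n$, so $|c_\nu(A_v,B_w)|$ is bounded by each of
$$\alpha_\nu(n),\qquad\varphi_\nu(n)\,\nu(A_v),\qquad\int_{A_v}b_\nu\,d\nu .$$
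Integrating, we see from \eqref{key} that $|c_\mu(A,B)|$ is bounded by each of
$$\alpha_\nu(n),\qquad\varphi_\nu(n)\,\mu(A),\qquad E\big[\mathbf 1_A(U)\,b_\nu(X)\big]=\int_Ab_\nu\circ\pi\,d\mu .$$
By \eqref{b} the last bound means $b_\mu\le b_\nu\circ\pi$ a.e. So none of the three rates of $\mu$ exceeds that of $\nu$.

Conversely, $c_\nu(A,B)=c_\mu(\pi^{-1}A,\pi^{-1}B)$ with $\pi^{-1}A\in\mathcal P$ and $\pi^{-1}B\in\mathcal F_n$. This gives the reverse inequalities for $\alpha$ and $\varphi$. It also gives $|c_\nu(A,B)|\le E[\mathbf 1_A(X)\,b_\mu(U)]=\int_Ag\,d\nu$, where $g(X)=E[b_\mu(U)\,|\,X_t,\ t\le0]$. By \eqref{b}, $\beta_\nu(n)\le\int g\,d\nu=\beta_\mu(n)$.
\end{proof}

By Lemma \ref{L1}, $U$ takes its values in $]0,1[^d$ once a null set is discarded. Lemmas \ref{L1}, \ref{L3} and \ref{L4} give (i), (ii) and (iii), and Theorem \ref{main} is proved.

\begin{remark}
Since $b_\mu\le b_\nu\circ\pi$ and the integrals agree, $b_\mu=b_\nu\circ\pi$ a.e. Thus the coefficient of absolute regularity is preserved even before the expectation is taken.

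One may also use $d$ independent uniform variables at each time in \eqref{U}, one for each component. The proof is unchanged, and $\mu$ is then the measure of \cite{D}. The canonical measures used there are $\mu_x(A)=\int\mathbf 1_{A_v}(x)\,dv$. These are functions of $x$, whereas the mixing hypotheses concern sets. The saving above comes from applying the hypotheses before integrating over $v$.
\end{remark}

\end{document}
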